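# Beyond Fixed-Point Equations: A Short Proof of the Phase Transition for Verified Synthesized Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Labels produced by a generative model are often filtered by a verifier before they are used for training. Feng, Dohmatob, Yang, Charton and Kempe showed that ridge-regularized logistic regression on such data has a sharp phase transition in high dimensions. Its accuracy tends to 100% when the error rate of the generator is below a breakdown point set by the verifier, and to 0% above it. Their proof analyzes four coupled fixed-point equations. We give a short proof that avoids these equations. We check that the gradient of the objective is small at an explicit multiple of the clean mean classifier, and conclude by strong convexity. The argument has no case analysis, uses no generalization bound, and identifies the trained weights up to a vanishing error.

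## 1 Introduction

Training on generated data can degrade a model, an effect known as model collapse (Shumailov et al., 2024). Feng et al. (2025) showed that an imperfect verifier can prevent it. Suppose that a generator mislabels a fraction $p$ of the examples, and that a verifier keeps correct labels with probability $\phi$ and wrong ones with probability $\psi$. Their main result (Theorem 4.2, stated in full as Theorem E.3) says that the limiting accuracy of logistic regression drops from 100% to 0% as $p$ crosses
$$p_\star=\frac1{1+\psi/\phi}.$$

As they observe, $p<p_\star$ means that most surviving labels are correct. The route from this observation to the theorem takes five propositions. They expand the trained weights in dual coefficients, derive four nonlinear equations, and reduce these asymptotically to two. They then treat two geometries separately, compute the accuracy on the surviving training points, and cite generalization bounds to reach test accuracy.

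Is it necessary to analyze these equations? It is not. The objective is strongly convex, so any vector with a small gradient is close to the minimizer. Such a vector is easy to write down: it is a multiple of $\frac1N\sum_i y_ix_i$, formed with the *true* labels. The generator and the verifier affect only the scalar multiple, which changes sign at $p_\star$.

Our contributions are the following.

- We prove the theorem of Feng et al. from one gradient evaluation, strong convexity, and concentration of label counts (Theorem 4.3, proved in Appendix A).
- The same proof covers every cross-class correlation $b<a$, where the original treats $b=-a$ and $b=0$. It also carries the errors in the inner-product condition, which the original computation sets to zero.
- Two supplements, not used in the main proof, address the mode of convergence. For Gaussian mixtures the transition holds almost surely, with no relation between sample size and dimension (Appendix B). For general distributions, an almost sure conclusion needs more than a hypothesis in probability (Appendix C).

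## 2 Related Work

**Verification of Synthesized Data.** The model, the theorem and the breakdown point are due to Feng et al. (2025). We know of no other proof of their theorem. El Firdoussi et al. (2024) recover the same threshold for Gaussian mixtures by random matrix theory. They use the squared loss, for which the minimizer has a closed form. Dohmatob et al. (2025) compute exact test errors under data curation, while Yi et al. (2025) and Sheen and Zhou (2026) study verification in linear regression.

**Logistic Regression with Noisy Labels.** The inner-product condition and the dual-coefficient method used by Feng et al. come from the analysis of self-distillation by Das and Sanghavi (2023). Jeong and Chung (2025) treat several classes after linearizing the softmax, and interpret training as label averaging. Dang et al. (2026) study prediction mixing under an exact block Gram matrix.

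**The Mean Classifier.** Classifying with the vector $\mathbb E[yx]$ is classical. Van Rooyen et al. (2015) show that this rule is robust to symmetric label noise, and that minimizers of smooth convex potentials align with it as the ridge parameter tends to infinity. This is the closest precedent for our candidate vector. Here the ridge parameter is fixed, and the alignment comes from the geometry of the data. Bounding the distance to a minimizer by a gradient is also standard (Boyd and Vandenberghe, 2004, §9.1.2). Our contribution is to show that these two ideas suffice for the theorem.

## 3 Warmup

We code labels as $\pm1$, so that the cross-entropy of weights $w$ on an example $(x,y')$ is $\ell(y'x^\top w)$, where
$$\ell(u)=\log(1+e^{-u}).$$
The function $\ell$ is convex, $\ell'$ is Lipschitz, $|\ell'|\le1$, and $\ell'(0)=-1/2$.

Suppose first that each class is a single point: $x=y\mu$ with $\|\mu\|^2=\kappa>0$. Suppose also that the fractions of examples surviving with a correct and with a wrong label are exactly
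$$\alpha:=(1-p)\phi,\qquad \beta:=p\psi .$$
The vector $w=u\mu/\kappa$ gives every example the margin $yx^\top w=u$. Its training loss, with ridge parameter $\lambda>0$, is
$$F(u):=\alpha\,\ell(u)+\beta\,\ell(-u)+\frac{\lambda u^2}{2\kappa}.$$
This function is strongly convex. Its unique minimizer $m$ satisfies
$$\frac{\lambda m}{\kappa}+\alpha\,\ell'(m)-\beta\,\ell'(-m)=0. \tag{1}$$
Since $F'$ is strictly increasing and $F'(0)=(\beta-\alpha)/2=(\phi+\psi)(p-p_\star)/2$,
$$m>0\ \text{ if } p<p_\star,\qquad m<0\ \text{ if } p>p_\star. \tag{2}$$

This is the phase transition for two-point data. We will show that in high dimensions the trained model gives nearly this same margin $m$ to training and test points alike.

## 4 Theoretical Insights

### 4.1 Setting

**Data Distribution.** Let $P$ be a distribution on $\mathbb R^d\times\{\pm1\}$ with equally likely classes, and let $(x_1,y_1),\dots,(x_N,y_N)$ be i.i.d. draws from it. Feng et al. assume that inner products concentrate as $d\to\infty$, for sample sizes up to some $N(d)$. We let $N,d\to\infty$ along any sequence in this range, and index everything by $N$. Their Condition E.1 then reads as follows.

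**Condition 4.1.** *There are constants $b<a<1$ and sequences $\varepsilon_N,\eta_N\to0$ such that, with probability at least $1-\eta_N$, for all $i\ne j$,*
$$\big|\|x_i\|^2-1\big|\le\varepsilon_N,\qquad
\begin{cases}|x_i^\top x_j-a|\le\varepsilon_N&\text{if }y_i=y_j,\\ |x_i^\top x_j-b|\le\varepsilon_N&\text{if }y_i\ne y_j.\end{cases}$$

Let $(x_0,y_0)\sim P$ be a test point, independent of all training data. Write $G_N$ for the event that the estimates above hold on the indices $0,1,\dots,N$. Every pair of indices lies in one of the three $N$-element sets obtained by deleting $0$, $1$ or $2$. Hence
$$\mathbb P(G_N^c)\le3\eta_N. \tag{3}$$
We say that the condition *holds almost surely* if, with probability one, $G_N$ occurs for all large $N$. By Borel–Cantelli, $\sum_N\eta_N<\infty$ is sufficient.

**Downstream Model.** The generator supplies labels $y_i'\in\{\pm1\}$. The verifier supplies bits $q_i\in\{0,1\}$, with $q_i=1$ for the examples it keeps. For a fixed $\lambda>0$, let $\widehat w$ minimize
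$$L(w):=\frac1N\sum_{i=1}^Nq_i\,\ell(y_i'x_i^\top w)+\frac\lambda2\|w\|^2 .$$
The classifier $\widehat f_N$ outputs $1$ if $x^\top\widehat w>0$ and $-1$ otherwise.

**Test Accuracy.** Accuracy means agreement with the Bayes classifier, which minimizes $\mathbb P(f(x_0)\neq y_0)$ over all $f$:
$$acc(\widehat f_N):=\mathbb P_0\big(\widehat f_N(x_0)=f_{\rm Bayes}(x_0)\big).$$
Here $\mathbb P_0$ denotes probability conditional on all training data.

### 4.2 Pruning Strategy

Fix $p,\psi\in[0,1]$ and $\phi\in(0,1]$. Let $s_i:=y_iy_i'$, which equals $1$ exactly when the synthesized label is correct. We use the symmetric verification-pruning strategies of Feng et al. (Appendix E.3).

**Assumption 4.2.** *For each $k,s\in\{\pm1\}$, the indicators $1[y_i=k,\ s_i=s,\ q_i=1]$, $1\le i\le N$, are i.i.d. Their mean is $\alpha/2$ if $s=1$ and $\beta/2$ if $s=-1$.*

Subject to this, $y_i'$ and $q_i$ may depend on $x_i$ in any way.

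### 4.3 Performance of the Pruned Model in the Infinite-Sample Regime

**Theorem 4.3** (Feng et al., 2025, for $b\in\{-a,0\}$). *Under Condition 4.1 and Assumption 4.2, as $N\to\infty$:*

*(i) if $p<p_\star$, then $acc(\widehat f_N)\to100\%$;*

*(ii) if $p>p_\star$, then $acc(\widehat f_N)\to0\%$.*

*The convergence is in probability. It is almost sure if Condition 4.1 holds almost surely.*

The proof, in Appendix A, takes $\kappa=(a-b)/2$ in (1) and examines the vector
$$w^\circ:=\frac m\kappa\cdot\frac1N\sum_{j=1}^Ny_jx_j .$$
Under $w^\circ$, every point has margin close to $m$. By (1), the coefficients of the data points in $\nabla L(w^\circ)$ then nearly cancel within each class. So the gradient is small, and $\widehat w$ is close to $w^\circ$.

**Remark 4.4.** The values 100% and 0% are limits, as in the definition of breakdown points by Feng et al. Their full statement, Theorem E.3, holds with probability $1-o(1)$, and their simplified statement is phrased almost surely. Theorem 4.3 gives each mode of convergence under the matching form of the condition. Appendix C shows that almost sure convergence can fail if one knows only that $\eta_N\to0$.

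### 4.4 Some Consequences of Theorem 4.3 and Its Proof

**The Original Thresholds.** Theorem E.3 of Feng et al. asserts (i) for $p<p_\star^-(t)$ and (ii) for $p>p_\star^+(t)$, where $t\in(0,1)$ and
$$p_\star^-(t)=\Big(1+\frac{1+t}{1-t}\cdot\frac\psi\phi\Big)^{-1},\qquad p_\star^+(t)=\Big(1+\frac{1-t}{1+t}\cdot\frac\psi\phi\Big)^{-1}.$$
Since $p_\star^-(t)\le p_\star\le p_\star^+(t)$, it follows for every $t$. The cases of no pruning ($p_\star=1/2$) and oracle pruning ($p_\star=1$) are included.

**Accuracy on the Training Inputs.** By Proposition A.1, with probability $1-o(1)$ the model assigns the true label to all $N$ training inputs in case (i), and to none in case (ii). This includes the inputs that were pruned.

**Other Losses.** The proof applies to any convex $\ell$ with Lipschitz derivative and $\ell'(0)<0$, such as the squared loss $(1-u)^2$. Indeed, $F'(0)=(\alpha-\beta)\ell'(0)$ still gives (2), and Appendix A evaluates $\ell'$ only on a bounded set.

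**Gaussian Mixtures.** Let $x\mid y\sim\mathcal N(y\mu,\Sigma)$, with $\|\mu\|^2=a\in(0,1)$ fixed and $\operatorname{tr}\Sigma=1-a$. Let $\Delta_N$ denote $1-acc(\widehat f_N)$ if $p<p_\star$, and $acc(\widehat f_N)$ if $p>p_\star$. For these distributions the method does not need Condition 4.1.

**Proposition 4.5.** *Let Assumption 4.2 hold with $p\ne p_\star$, and let $d,\mu,\Sigma$ be fixed or depend on $N$ in any way. Then almost surely, as $N\to\infty$,*
$$\Delta_N\le C\|\Sigma\|_{\rm op}+o(1),$$
*where $C$ depends only on $a,\lambda,p,\phi,\psi$.*

Thus (i) and (ii) hold almost surely whenever $\|\Sigma\|_{\rm op}\to0$. For isotropic noise in a fixed dimension, the limiting value of $\Delta_N$ is at most $C/d$.

## 5 Discussion and Limitations

Under Condition 4.1, logistic regression on verified data asymptotically learns a multiple of the clean mean classifier. This explains why the transition is all or nothing. The generator and the verifier can rescale or reverse that vector, but they cannot rotate it.

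As in the original theorem, we assume balanced classes, symmetric pruning and a fixed $\lambda>0$, and we make no claim at $p=p_\star$. The argument divides by $\lambda$, so it does not cover unregularized training. It also does not describe the smooth transition that El Firdoussi et al. (2024) find at lower signal-to-noise ratios.

## A Proof of Theorem 4.3

### A.1 Preliminaries

Put $z_i:=y_ix_i$, so that $y_i'x_i=s_iz_i$. Let $\kappa:=(a-b)/2>0$, let $m$ solve (1), and set $w^\circ:=\frac{m}{\kappa N}\sum_{j=1}^Nz_j$.

Consider the empirical frequencies of the two classes and of the four events in Assumption 4.2. Let $\nu_N$ be the largest deviation of any of them from its mean. Hoeffding's inequality gives $\mathbb P(\nu_N>N^{-1/4})\le12e^{-2\sqrt N}$, which is summable. Hence
$$\delta:=\nu_N+\varepsilon_N+1/N\to0\quad\text{almost surely.}$$
Constants in $O(\cdot)$ depend only on $a,b,\lambda,p,\phi,\psi$.

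### A.2 The Gradient at the Clean Mean

**Proposition A.1.** *If $G_N$ occurs and $\delta\le1$, then*
$$\|\widehat w-w^\circ\|=O(\sqrt\delta)\qquad\text{and}\qquad z_i^\top\widehat w=m+O(\sqrt\delta)\quad\text{for all }0\le i\le N.$$

*Proof.* For $j\neq i$, the product $z_i^\top z_j$ is $a+O(\delta)$ if $y_j=y_i$, and $-b+O(\delta)$ otherwise. Each class has frequency $\frac12+O(\delta)$, and the term $j=i$ affects the average over $j$ by $O(1/N)$. This average is therefore $\kappa+O(\delta)$, so
$$z_i^\top w^\circ=m+O(\delta)\qquad(0\le i\le N). \tag{4}$$

Differentiating $L$ gives
$$\nabla L(w^\circ)=\frac1N\sum_{i=1}^Nc_iz_i,\qquad c_i:=\frac{\lambda m}\kappa+q_is_i\,\ell'(s_iz_i^\top w^\circ)=O(1).$$
Let $I$ be the set of training indices in either one of the true classes. By (4), the Lipschitz property of $\ell'$, and (1),
$$\frac1N\sum_{i\in I}c_i=\frac12\cdot\frac{\lambda m}\kappa+\frac\alpha2\,\ell'(m)-\frac\beta2\,\ell'(-m)+O(\delta)=O(\delta).$$
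Within $I$, all off-diagonal inner products are $a+O(\delta)$. The diagonal contributes $O(1/N)$ when we expand the square below, so
$$\Big\|\frac1N\sum_{i\in I}c_iz_i\Big\|^2=a\Big(\frac1N\sum_{i\in I}c_i\Big)^2+O(\delta)=O(\delta).$$
Adding the two classes gives $\|\nabla L(w^\circ)\|=O(\sqrt\delta)$.

Since $L$ is $\lambda$-strongly convex and $\nabla L(\widehat w)=0$, every $w$ satisfies $\lambda\|w-\widehat w\|^2\le\nabla L(w)^\top(w-\widehat w)$. Hence
$$\|w-\widehat w\|\le\|\nabla L(w)\|/\lambda. \tag{5}$$
Taking $w=w^\circ$ proves the first claim. The second follows from (4) and $\|z_i\|^2\le2$. ∎

### A.3 From Margins to Test Accuracy

Let $p\ne p_\star$, so that $m\neq0$, and put $h:=\operatorname{sign}(m)\,\widehat f_N$. By (2), both parts of the theorem say that $\Delta_N=\mathbb P_0(h(x_0)\ne f_{\rm Bayes}(x_0))$ tends to zero. The Bayes classifier errs no more often than $h$, so
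$$\Delta_N\le2\,\mathbb P_0(h(x_0)\ne y_0)\le2\,\mathbb P_0\big(|z_0^\top\widehat w-m|\ge|m|\big). \tag{6}$$

The number $\delta$ depends only on the training data and tends to zero almost surely. Once it is small enough, Proposition A.1 gives $|z_0^\top\widehat w-m|<|m|$ on $G_N$. Thus, almost surely for all large $N$,
$$\Delta_N\le2\,\mathbb P_0(G_N^c).$$
By (3), the right side has mean at most $6\eta_N$, so it tends to zero in probability. If Condition 4.1 holds almost surely, it tends to zero almost surely, by dominated convergence for conditional expectations. ∎

## B Proof of Proposition 4.5

Here $z_i=\mu+g_i$, with $g_i$ i.i.d. $\mathcal N(0,\Sigma)$. Take $\kappa=a$ in (1), and use the population mean in the candidate: $w^\circ:=m\mu/a$. Then $z_i^\top w^\circ=m+g_i^\top w^\circ$.

Let $\widehat\Sigma:=\frac1N\sum_{i=1}^Ng_ig_i^\top$ and $\tau:=\|\widehat\Sigma\|_{\rm op}^{1/2}$. By Cauchy–Schwarz,
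$$\frac1N\sum_{i=1}^N|g_i^\top v|\le\tau\|v\|\quad\text{for every }v. \tag{7}$$
With $r_i:=q_is_i\ell'(s_iz_i^\top w^\circ)\in[-1,1]$, we have
$$\nabla L(w^\circ)=\Big(\frac{\lambda m}a+\frac1N\sum_{i=1}^Nr_i\Big)\mu+\frac1N\sum_{i=1}^Nr_ig_i .$$
The last term has norm at most $\tau$, by (7). In the bracket, replacing each $z_i^\top w^\circ$ by $m$ costs $O(\tau)$, again by (7). What remains is $O(\nu_N)$, by (1). So (5) gives $\|\widehat w-w^\circ\|=O(\nu_N+\tau)$.

For the test point, write
$$z_0^\top\widehat w-m=z_0^\top(\widehat w-w^\circ)+g_0^\top w^\circ .$$
Since $\mathbb E\|z_0\|^2=1$, its conditional second moment is $O(\nu_N^2+\tau^2+\|\Sigma\|_{\rm op})$. Also $\tau^2\le\|\Sigma\|_{\rm op}+\|\widehat\Sigma-\Sigma\|_F$. Markov's inequality in (6) now yields
$$\Delta_N=O\big(\|\Sigma\|_{\rm op}+\nu_N^2+\|\widehat\Sigma-\Sigma\|_F\big).$$

We already know that $\nu_N\to0$ almost surely. For the last term, the matrices $V_i:=g_ig_i^\top-\Sigma$ are i.i.d. and centered, with
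$$\mathbb E\|V_i\|_F^4\le16\,\mathbb E\|g_i\|^8\le16\cdot105\,(\operatorname{tr}\Sigma)^4 .$$
The second inequality is Minkowski's inequality in an eigenbasis of $\Sigma$. Expanding the fourth power gives $\mathbb E\|\widehat\Sigma-\Sigma\|_F^4\le3N^{-2}\,\mathbb E\|V_1\|_F^4=O(N^{-2})$, uniformly in $d$. This is summable, so $\|\widehat\Sigma-\Sigma\|_F\to0$ almost surely. ∎

## C An Example without Almost Sure Convergence

Fix $a\in(0,1)$, let $d=N^3+1$, and let $e_0,\dots,e_{N^3}$ be an orthonormal basis. Set $x=yz$, where $z$ is independent of $y$ and
$$z=\begin{cases}\sqrt a\,e_0+\sqrt{1-a}\,e_J&\text{with probability }1-N^{-2},\\ -2Ne_0\quad\text{(an outlier)}&\text{with probability }N^{-2},\end{cases}$$
with $J$ uniform on $\{1,\dots,N^3\}$. A union bound over outliers and repeated values of $J$ gives Condition 4.1 with $b=-a$, $\varepsilon_N=0$ and $\eta_N=2/N$. The Bayes classifier makes no errors, because $e_0^\top x$ determines $y$. Take $p=0$ and no pruning, so that $p<p_\star$.

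With probability at least $1/(2N)$, the training set contains an outlier. Suppose it does. Stationarity gives
$$\lambda\widehat w=\frac1N\sum_{i=1}^N|\ell'(z_i^\top\widehat w)|\,z_i .$$
If $e_0^\top\widehat w\ge0$, the outlier has $|\ell'(z_i^\top\widehat w)|\ge1/2$. The $e_0$-coordinate of the right side is then at most $\sqrt a-1<0$, a contradiction. So $e_0^\top\widehat w<0$.

Since $\widehat w$ lies in the span of the training points, every non-outlier test point with an unseen value of $J$ is misclassified. Hence $acc(\widehat f_N)\le2/N^2$. If the training sets are independent across $N$, the second Borel–Cantelli lemma shows that this happens infinitely often, with probability one. The accuracy therefore tends to 100% in probability, by Theorem 4.3, but not almost surely.
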